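# Hardness of finding small interference-free designs for the Fourier amplitude sensitivity test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier Amplitude Sensitivity Test (FAST) needs a finite subgroup of the torus on which the frequencies of a given set $K$ do not interfere. When the frequencies have entries at most $|K|^2$, the smallest such group has between $|K|$ and $4|K|^2$ points, and the upper bound is reached in polynomial time. We show that the exponent of this guarantee cannot be lowered. For every $\varepsilon\in(0,1)$, it is NP-hard to decide whether a cyclic group with exactly $|K|$ points suffices or every suitable group has more than $|K|^{2-\varepsilon}$ points. This holds even for first- and second-order frequencies. Under the exponential time hypothesis, the running time $|K|^{O(d)}$ of exhaustive search in dimension $d$ cannot be reduced to $|K|^{o(d)}$. Unless NP = ZPP, the same gap is also intractable for hierarchical models with one harmonic per factor and interactions of order $O(1/\varepsilon)$. This order is optimal up to a constant factor.

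**Keywords:** global sensitivity analysis, Fourier amplitude sensitivity test, lattice rules, reconstructing rank-1 lattices, hardness of approximation

## 1 Introduction

FAST (see [7] and [18]) estimates variance-based sensitivity indices from finitely many discrete Fourier coefficients of a model. Tissot and Prieur [19] recast it as a discrete Fourier transform on a finite subgroup of the torus. In their framework, the user lists the relevant frequencies in a set $K$ and then looks for the smallest group that separates them. The order of this group is the number of model evaluations. They carry out the search over cyclic groups exhaustively, at cost $O(n^d)$ for order $n$ in dimension $d$. They point out that this soon becomes impractical, and suggest turning to other algorithms (see Section 4.1.2, Table 1 and Remark 2 in [19]).

Such algorithms have since been studied under the name of reconstructing rank-1 lattices. The component-by-component construction (see [6], [11] and [15]) gives $O(|K|^2)$ points in polynomial time. Faster versions and methods for reducing the size are given in [13] and, for Chebyshev expansions, in [16]. Some sets, such as axis crosses, do require quadratically many points (see [14] and [4]), and a nearly quadratic bound is known for integer labelings of hypergraphs (see [2], and [3] for graphs). These lower bounds concern sets for which no small design exists. They leave open whether a small design can be found when there is one. We know of no earlier hardness result for this question.

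We show that, in the worst case, no efficient algorithm does essentially better than the quadratic construction. Unless P = NP, no polynomial-time algorithm always finds a suitable group of any rank with at most $|K|^{2-\varepsilon}$ points, even when a cyclic group with $|K|$ points is known to exist. The sets used in this result involve only first- and second-order terms, but they have many gaps. We therefore also treat hierarchical sets, which are unions of the smallest Zaremba crosses over a family of interactions closed under taking subsets. For these we reach the same conclusion with interactions of order at most $96/\varepsilon$, assuming NP $\neq$ ZPP.

Section 2 recalls the criteria of [19] and the published results that we use. Section 3 states the lower bounds, and Section 4 examines their sharpness. Conclusions are drawn in Section 5. The longer proofs are in Appendix A.

## 2 Background

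### 2.1 Notation

We write $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $[r]=\{1,\dots,r\}$, and we denote the unit vectors by $\mathbf e_i$. For a set of factors $\mathfrak u$, let $\mathbb Z^*_{\mathfrak u}$ be the set of integer vectors with support exactly $\mathfrak u$.

Let $K\subset\mathbb Z^d$ be finite. Its *order* is the largest number of non-zero entries of one of its elements. An algorithm receives $K$ as the list of its elements.

**Definition 1.** *The set $K$ is* admissible *if $\mathbf 0\in K=-K$ and $K\subseteq[-|K|^2,|K|^2]^d$. It is* hierarchical *if*
$$K=\{\mathbf 0\}\cup\bigcup_{\mathfrak u\in\mathcal U}\big(\mathbb Z^*_{\mathfrak u}\cap\{-1,0,1\}^d\big)$$
*for a family $\mathcal U$ closed under taking non-empty subsets.*

Hierarchical sets are admissible. Their parts are the Zaremba crosses $\mathcal Z_{\mathfrak u,1}$ of [19].

### 2.2 Interference-free designs

As in Section 4 of [19], we work directly with a function $f$ on the torus. Given a finite subgroup $G$ of $\mathbb T^d$, FAST estimates the part of variance $\mathrm V_{\mathfrak u}(f)=\sum_{\mathbf k\in\mathbb Z_{\mathfrak u}^*}|\mathrm c_{\mathbf k}(f)|^2$ by
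$$\sum_{\mathbf k\in K\cap\mathbb Z^*_{\mathfrak u}}\Big|\frac1{|G|}\sum_{\mathbf x\in G}f(\mathbf x)\exp(-2i\pi\mathbf k\cdot\mathbf x)\Big|^2 .$$
Let $G^\perp=\{\mathbf h\in\mathbb Z^d:\mathbf h\cdot\mathbf x\equiv0\pmod 1\text{ for all }\mathbf x\in G\}$. We say that $G$ *resolves* $K$ if
$$\mathbf k-\mathbf k'\notin G^\perp\quad\text{for all distinct }\mathbf k,\mathbf k'\in K. \tag{1}$$
For the cyclic group generated by $\boldsymbol\omega/n$, this becomes
$$(\mathbf k-\mathbf k')\cdot\boldsymbol\omega\not\equiv0\pmod n\quad\text{for all distinct }\mathbf k,\mathbf k'\in K. \tag{2}$$
These are criteria (22) and (25) of [19]. When $K=-K$, including $\mathbf 0$ in $K$ does not change them, because $\mathbf k\in G^\perp$ implies $\mathbf k-(-\mathbf k)\in G^\perp$.

Let $n_g(K)$ be the smallest order of a group satisfying (1), and $n_c(K)$ the smallest $n$ for which (2) has a solution. The map $G\mapsto G^\perp$ is a bijection from the subgroups of order $n$ onto the sublattices of $\mathbb Z^d$ of index $n$. Hence $n_g(K)$ is also the smallest order of an abelian group $\Gamma$ admitting a homomorphism $\psi:\mathbb Z^d\to\Gamma$ that is injective on $K$.

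**Remark 1.** Let $K$ be admissible. If (1) holds, FAST is exact for every trigonometric polynomial with frequencies in $K$. If (1) fails for $\mathbf k$ and $\mathbf k'$, the real or the imaginary part of $\exp(2i\pi\mathbf k\cdot\mathbf x)-\exp(2i\pi\mathbf k'\cdot\mathbf x)$ is a non-constant polynomial of this kind that vanishes on $G$. No estimator using only values on $G$ can then be exact for all the parts of variance.

### 2.3 Known results

The following form of the component-by-component construction is Lemma 5 in [15]; see also [11].

**Theorem 1.** [Kämmerer] *Let $K\subset\mathbb Z^d$ be finite, and let $n$ be a prime larger than both $(|K-K|+1)/2$ and $2\max_{\mathbf k\in K}\|\mathbf k\|_\infty$. Then a vector $\boldsymbol\omega$ satisfying (2) can be constructed one component at a time.*

The construction takes time polynomial in $n$, $|K|$ and $d$. For admissible $K$, we can use a prime in $(2|K|^2,4|K|^2]$, so
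$$|K|\le n_g(K)\le n_c(K)\le4|K|^2, \tag{3}$$
and a design meeting the last bound is found in polynomial time. Exhaustive search computes $n_c(K)$ in time $|K|^{O(d)}$.

The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. ZPP is the class of problems solvable without error in expected polynomial time.

**Theorem 2.** *i) Deciding whether a graph has a clique of a given size, and deciding whether it is 3-colorable, are NP-complete problems (see [8]).*

*ii)* [Chen, Huang, Kanj and Xia [5]] *Under ETH, there is no computable function $F$ for which the existence of a clique of size $\kappa$ in a graph with $s$ vertices can be decided in time $F(\kappa)s^{o(\kappa)}$.*

## 3 Lower bounds

### 3.1 Main results

Fix $\varepsilon\in(0,1)$ and consider the two ends of the range (3):
$$\text{(a)}\quad n_c(K)=|K|,\qquad\qquad\text{(b)}\quad n_g(K)>|K|^{2-\varepsilon}.$$
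In case (a), some rank-1 lattice uses one model evaluation per frequency. In case (b), groups of every rank need a nearly quadratic number of evaluations. An algorithm *distinguishes* two cases if it answers correctly whenever one of them holds.

**Proposition 1.** *For admissible sets of order at most 2,*

*i) distinguishing (a) from (b) is NP-hard;*

*ii) under ETH, no algorithm distinguishes $n_c(K)\le3|K|$ from (b) in time $F(d)|K|^{o(d)}$, for any computable function $F$.*

*Proof.* We build a set which forces every resolving group of order less than $p^2$ to have a quotient of prime order $p$. The images of the factors in this quotient then form a clique of a given graph. See Appendices A.1 and A.2. $\square$

Thus the exponent in the cost of the exhaustive search of [19] has to grow linearly with $d$, even if only a very rough answer is wanted.

The proof of Proposition 1 uses large and irregularly spaced harmonics. The next result shows that the choice of the interactions alone creates the same gap.

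**Proposition 2.** *Unless* NP = ZPP*, no polynomial-time algorithm distinguishes (a) from (b) for hierarchical sets of order at most $96/\varepsilon$.*

*Proof.* We choose the interactions at random, in such a way that every proper 3-coloring of a given graph yields a small design. With probability at least $1/2$, every design of subquadratic size, in the sense of (b), can in turn be decoded into a coloring. See Appendix A.3. $\square$

### 3.2 Consequences for the choice of the design

**Corollary 1.** *Unless* P = NP*, neither of the following tasks can be performed in polynomial time on admissible sets of order at most 2:*

*i) computing a number between $n_g(K)$ and $|K|^{1-\varepsilon}n_c(K)$;*

*ii) listing the points of a group of order at most $|K|^{2-\varepsilon}$ that resolves $K$, whenever $n_c(K)=|K|$.*

*Unless* NP = ZPP*, the same holds on hierarchical sets of order at most $96/\varepsilon$.*

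*Proof.* The number in i) is at most $|K|^{2-\varepsilon}$ in case (a), and larger in case (b). For ii), run the algorithm up to its time bound and check its output. The check succeeds in case (a) and fails in case (b). $\square$

In particular, neither $n_g$ nor $n_c$ can be approximated within a factor $|K|^{1-\varepsilon}$, whereas (3) gives the factor $4|K|$ for both.

**Remark 2.** The classic criterion of FAST, (17) in [19], asks that the integers $\mathbf k\cdot\boldsymbol\omega$ be distinct and that $n$ exceed their largest difference. It implies (2). Conversely, let $K$ be hierarchical of order $w$. A solution of (2) with $1\le\omega_i\le n$ satisfies the classic criterion with $2wn+1$ points. So Proposition 2 applies to that criterion too, with $2w|K|+1$ points in case (a).

## 4 Sharpness

The order of the interactions in Proposition 2 grows as $\varepsilon$ decreases, and the sets in Proposition 1 are not downward closed. Both features are explained by simple variants of the arguments in [6], [11] and [14]. We call $K$ *solid* if it contains $\mathbf k'$ whenever $|k_i'|\le|k_i|$ for all $i$ and some $\mathbf k\in K$.

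**Proposition 3.** *i) Fix integers $\beta,w\geq1$. If $K\subseteq[-\beta,\beta]^d$ has order at most $w$, a solution of (2) with $n=O\big(|K|^{2-2/(2w+1)}\big)$ can be computed in polynomial time.*

*ii) If $K$ is solid, a solution of (2) with $n\le2(1+4\ln|K|)^d\,n_g(K)$ can be computed in polynomial time.*

*Proof.* See Appendix A.4. $\square$

Consider hierarchical sets of order at most $w$, where $w>96$, that admit a design with $|K|$ points. If NP $\ne$ ZPP, the best exponent of $|K|$ that a polynomial-time construction can guarantee on these sets lies between
$$2-\frac{96}{w}\qquad\text{and}\qquad2-\frac2{2w+1}.$$
For solid sets in fixed dimension, on the other hand, item ii) shows that Theorem 1 is optimal up to logarithmic factors.

## 5 Conclusions

Under standard complexity assumptions, the search for a smallest group proposed in [19] cannot be replaced by a polynomial-time method with a guarantee of $|K|^{2-\varepsilon}$ points. This remains true if groups of higher rank are allowed and a cyclic design with $|K|$ points is known to exist.

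These are worst-case statements. They do not exclude good constructions for particular families, such as the sets of Table 1 in [19]. They also concern a single group. Unions of several lattices with a nearly linear number of points can be constructed efficiently (see [12] and [9]), and our results give a reason to use them even when a small single lattice exists. We do not know whether the reduction in Proposition 2 can be made deterministic.

## A Proofs of the propositions

### A.1 Two lemmas

**Lemma 1.** *Let $K$ be admissible and let $n\ge|K|$ be odd. Form $K^+$ by adding $(n-|K|)/2$ new factors $i$, each with the two frequencies $\pm\mathbf e_i$. Then $K^+$ is admissible, $|K^+|=n$ and $n_g(K^+)\ge n_g(K)$. If (2) has a solution for $K$ and $n$, then $n_c(K^+)=n$.*

*Proof.* The number $|K|$ is odd, so $K^+$ is well defined. A homomorphism that is injective on $K^+$ restricts to one that is injective on $K$. If (2) holds, the residues not of the form $\mathbf k\cdot\boldsymbol\omega$ with $\mathbf k\in K$ split into $(n-|K|)/2$ pairs $\{y,-y\}$. We assign one pair to each new factor. $\square$

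The second lemma is an explicit instance of the fact that the complement of a graph of small degree is covered by few cliques (see [1]).

**Lemma 2.** *Let $p$ be a prime, and let $\mathcal L$ be a non-empty set of at most $L$ linear forms $\ell(\mathbf h)=ah_1+bh_2$ with $p\nmid ab$. Put $q_0=1+\lceil L\log_2p\rceil$. In time polynomial in $p$ and $L$, one can list $q_0(q_0+1)$ subsets $S$ of $\{(y,0),(0,y):y\in\mathbb Z,\ |y|<p\}$ such that*

*i) every $\ell\in\mathcal L$ is injective modulo $p$ on every $S$;*

*ii) every integer vector $\mathbf h\in(-p,p)^2$ with $\ell(\mathbf h)\not\equiv0\pmod p$ for all $\ell\in\mathcal L$ belongs to some $S-S$.*

*Proof.* For $1\le q\le q_0$, a residue $c$ modulo $q$ and a sign $\theta$, let
$$I=\{y:0\le y<p,\ y\equiv c\ (\mathrm{mod}\ q)\},$$
$$I'=\{y':0\le\theta y'<p,\ \ell(0,y')\not\equiv\ell(y,0)\ (\mathrm{mod}\ p)\text{ for all }\ell\in\mathcal L,\ y\in I\}.$$
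Put $S=(I\times\{0\})\cup(\{0\}\times I')$. Each form is injective on each of the two parts, and it separates them by the definition of $I'$. This proves i).

For ii), we may replace $\mathbf h$ by $-\mathbf h$ and assume $h_1\ge0$. Write $\mathbf h=(y,0)-(0,y')$. For each $\ell$, exactly one $y_\ell\in\{0,\dots,p-1\}$ satisfies $\ell(y_\ell,0)\equiv\ell(0,y')$, and $y_\ell\ne y$ by assumption. Therefore
$$0<\prod_{\ell\in\mathcal L}|y-y_\ell|<p^L\le2^{q_0-1}\le\mathrm{lcm}(1,\dots,q_0).$$
The last inequality follows from [17] for $q_0\ge7$ and is checked directly otherwise. Hence some $q\le q_0$ divides none of the numbers $y-y_\ell$. For this $q$, for $c\equiv y$ and for $\theta y'\ge0$, we have $y\in I$ and $y'\in I'$. $\square$

### A.2 Proof of Proposition 1

Consider a graph with $s$ vertices and at least one edge, and an integer $2\le\kappa\le s$. By adding isolated vertices, we assume that $s$ is large in terms of $\varepsilon$. We name the vertices by the first $s$ primes, which are at most $s^2$. Let $j=\lceil14/\varepsilon\rceil$, and let $p$ be a prime in $(s^j,2s^j]$.

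**First part (construction).** There are $d=\kappa+1$ factors, numbered from $0$ to $\kappa$. We use the following linear maps $\iota:\mathbb Z^2\to\mathbb Z^d$, each with a set of forms $\mathcal L_\iota$.

| Type | $\iota(\mathbf h)$ | $\mathcal L_\iota$ |
|---|---|---|
| 0 | $(h_1+(p+1)h_2)\,\mathbf e_0$ | $h_1+h_2$ |
| 1, for $1\le i\le\kappa$ | $h_1\mathbf e_0+h_2\mathbf e_i$ | $h_1+ah_2$ for all vertices $a$ |
| 2, for $1\le i<i'\le\kappa$ | $h_1\mathbf e_i+h_2\mathbf e_{i'}$ | $ah_1+bh_2$ for all ordered pairs $(a,b)$ of adjacent vertices |

There are at most $s^2$ maps. Apply Lemma 2 to each $\mathcal L_\iota$ with $L=s^2$, and list all the sets $\iota(S)$ as $B_1,\dots,B_T$. Then $2\le T=O(s^6\log^2s)$. For $T<t\le2T$, let $B_t=\{y\mathbf e_0:0\le y<p\}$. Put $i(t)=i$ if $B_t$ comes from a map of type 2 with indices $i<i'$, and $i(t)=0$ otherwise. With $J=4T+1$, define
$$K=\{\mathbf 0\}\cup\bigcup_{t=1}^{2T}\pm\big(JB_t+t\,\mathbf e_{i(t)}\big).$$

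This set has order at most 2 and is computed in time polynomial in $s$. Its pieces are disjoint, since the sum of the coordinates is $\pm t$ modulo $J$. Each $B_t$ has at most $p$ elements by Lemma 2 i), and the last $T$ have exactly $p$. Thus
$$pJ/3\le2Tp\le|K|\le pJ.$$
All entries are bounded in absolute value by $Jp^2\le(2Tp)^2$, so $K$ is admissible. Finally $J\le s^7<p^{\varepsilon/2}$, which gives $\gcd(J,p)=1$ and
$$(pJ)^{2-\varepsilon}<p^2. \tag{A.1}$$

**Second part (a clique gives a design).** Let $a_1,\dots,a_\kappa$ be a clique and put $a_0=1$. Choose $\omega_i\equiv a_i\pmod p$ and $\omega_i\equiv1\pmod J$.

The residue of $\mathbf k\cdot\boldsymbol\omega$ modulo $J$ identifies the piece of $K$ containing $\mathbf k$. For each $\iota$, the form $\mathbf h\mapsto\iota(\mathbf h)\cdot\boldsymbol\omega$ is congruent modulo $p$ to an element of $\mathcal L_\iota$. By Lemma 2 i), the residue modulo $p$ identifies $\mathbf k$ within its piece when $t\le T$. This is also true when $t>T$, since $\omega_0\equiv1\pmod p$. Hence (2) holds with $n=pJ\le3|K|$.

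**Third part (a design gives a clique).** Let $\psi:\mathbb Z^d\to\Gamma$ be injective on $K$, with $|\Gamma|<p^2$. For each $\iota$ and each integer vector $\mathbf h\in(-p,p)^2$, we have
$$\psi(J\iota(\mathbf h))=0\quad\Longrightarrow\quad\ell(\mathbf h)\equiv0\pmod p\ \text{ for some }\ell\in\mathcal L_\iota. \tag{A.2}$$
Indeed, if no form vanishes at $\mathbf h$, then $\iota(\mathbf h)\neq\mathbf 0$, and $J\iota(\mathbf h)\in K-K$ by Lemma 2 ii).

Put $g_i=\psi(J\mathbf e_i)$. The order of $g_0$ is less than $p^2$, so it can be written $h_1+(p+1)h_2$ with $-1\le h_1<p$ and $0\le h_2<p$. By (A.2) for type 0, this order is divisible by $p$. Since $p^2\nmid|\Gamma|$, projection onto the $p$-part of $\Gamma$ gives a homomorphism $\pi:\Gamma\to\mathbb Z/p\mathbb Z$ with $\pi(g_0)\ne0$. We normalize it so that $\pi(g_0)=1$.

For every $\iota$, the pigeonhole principle on $\{0,\dots,p-1\}^2$ gives a non-zero $\mathbf h\in(-p,p)^2$ with $\psi(J\iota(\mathbf h))=0$. This is the argument used for axis crosses in [14] and [4]. Modulo $p$, the non-zero vector $\mathbf h$ is a common zero of the form $\pi\circ\psi\circ(J\iota)$ and, by (A.2), of some $\ell\in\mathcal L_\iota$. These two forms therefore have determinant zero modulo $p$.

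For type 1, this says that $\pi(g_i)\equiv a_i$ for some vertex $a_i$. For type 2, it says that $a_ib\equiv a_{i'}a\pmod p$ for some adjacent $a$ and $b$. Both products are at most $s^4<p$, so they are equal. All four numbers are prime and $a\ne b$, so $a_i=a$ and $a_{i'}=b$. Hence $a_1,\dots,a_\kappa$ is a clique.

**Conclusion.** If there is no clique of size $\kappa$, then $n_g(K)\ge p^2$. By (A.1) and Lemma 1 with $n=pJ$, the set $K^+$ satisfies (a) if there is a clique and (b) otherwise. This proves i).

The set $K$ itself satisfies $n_c(K)\le3|K|$ in the first case and (b) in the second. As $d=\kappa+1$ and $|K|\le2s^{j+7}$, item ii) follows from Theorem 2 ii). $\square$

### A.3 Proof of Proposition 2

The use of a random family against all labelings at once follows [3] and [2]. Decoding from short lists, and reductions with one-sided error, are standard in hardness of approximation (see e.g. [10]).

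Let $j=\lceil11/\varepsilon\rceil$ and $r=4j$. Fix vectors $\mathbf v_{l,c}\in\mathbb Z^j$, for $l\in[r]$ and $c\in[3]$, with the following properties.

- **(G1)** Any $j$ of these $3r$ vectors are linearly independent.
- **(G2)** For $c\ne c'$, any $2j$ distinct indices $l$ and any signs $\theta_l$, the vectors $(\mathbf v_{l,c},\theta_l\mathbf v_{l,c'})\in\mathbb Z^{2j}$ are linearly independent.

Such vectors exist, since only finitely many non-zero polynomials in their entries are required not to vanish. They depend only on $\varepsilon$, as do all implied constants below.

Consider a graph with vertex set $\mathcal V$ and at least one edge. By adding isolated vertices, we assume that $s=|\mathcal V|$ is a sufficiently large power of two. Put
$$D=s^7,\qquad\eta=s^{-3},\qquad N=D^{2j-9}.$$

**First part (construction).** A *position* is a pair $b=(u,l)\in\mathcal V\times[r]$. A *word* $x$ assigns a letter $x_b\in[D]$ to each position. The factors are the pairs $(b,y)$ of a position and a letter, so $d=rs^8$.

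A *pattern* is a vector $\sigma\in\{-1,0,1\}^{\mathcal V\times[r]}$ supported in $e\times[r]$ for some edge $e$. The set $\Sigma$ of patterns has $O(s^2)$ elements. A pattern and a word define the frequency
$$\mathbf k(\sigma,x)=\sum_b\sigma_b\,\mathbf e_{(b,x_b)}.$$

A *form* is specified by an edge $e$, an injective map $\chi:e\to[3]$, and a pattern $\sigma$ supported in $e\times[r]$ with more than $j$ non-zero entries. It is the map
$$\phi(x)=\sum_{(u,l)\in e\times[r]}\sigma_{(u,l)}\,x_{(u,l)}\,\mathbf v_{l,\chi(u)}\in\mathbb Z^j,$$
and its support is that of $\sigma$. There are at most $s^3$ forms. For a uniformly random word $x$, condition on all letters except $j$ letters in the support. Then (G1) gives
$$\mathbb P(\phi(x)=\mathbf y)\le D^{-j}\quad\text{for all }\mathbf y\in\mathbb Z^j. \tag{A.3}$$

Two words *clash* if some form takes the same value on both. Draw $D^{j-1}$ independent uniform words in succession, and keep those that clash with no previously drawn word. Define
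$$K=\{\mathbf k(\sigma,x):\sigma\in\Sigma,\ x\text{ kept}\}.$$
This set is hierarchical, of order at most $2r\le96/\varepsilon$. It has at most $D^j$ elements and is computed in time polynomial in $s$.

**Second part (a coloring gives a design).** Apply (3) to the admissible set $\Sigma$. This gives integers $\tau_b=O(s^4)$ such that $\sigma\mapsto\sum_b\sigma_b\tau_b$ is injective on $\Sigma$. Given a proper 3-coloring $\chi$, define a linear map $\Psi:\mathbb Z^d\to\mathbb Z\times\mathbb Z^j$ by
$$\Psi(\mathbf e_{(b,y)})=(\tau_b,\ y\,\mathbf v_{l,\chi(u)}),\qquad b=(u,l).$$

Suppose that $\Psi(\mathbf k(\sigma,x))=\Psi(\mathbf k(\sigma',x'))$ for kept words $x$ and $x'$. The first coordinate gives $\sigma=\sigma'$. If $\sigma$ has at most $j$ non-zero entries, then $x$ and $x'$ agree on its support, by (G1) and because $\chi$ is proper. Otherwise $x$ and $x'$ clash, so they are the same kept word. In both cases the two frequencies are equal, and $\Psi$ is injective on $K$.

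The set $\Psi(K)$ lies in a box $\prod_{i=0}^j[-R_i,R_i]$, with integers $R_0=O(s^4)$ and $D\le R_i=O(D)$ for $i\ge1$. These bounds can be computed without knowing $\chi$. The mixed-radix map
$$\mathbf z\longmapsto\sum_{i=0}^jz_i\prod_{i'<i}(2R_{i'}+1)$$
sends the integer points of the box bijectively onto $n$ consecutive integers, where $n=\prod_i(2R_i+1)$. Composing it with $\Psi$ gives a solution of (2). The number $n$ is odd, and
$$|K|\le D^j\le n\le D^{j+1},\qquad n^{2-\varepsilon}\le D^{2j+2-\varepsilon(j+1)}\le N. \tag{A.4}$$

**Third part (small designs predict the forms).** A *window* is a set $Z$ of more than $j$ positions contained in $e\times[r]$ for some edge $e$. Let $\psi:\mathbb Z^d\to\Gamma$ be a homomorphism with $|\Gamma|\le N$. For any set $Z$ of positions, put
$$W_Z(x)=\sum_{b\in Z}\psi(\mathbf e_{(b,x_b)}).$$
For a window $Z$, a form $\phi$ and $g\in\Gamma$, define
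$$\Lambda(Z,\phi,g)=\{\mathbf y:\mathbb P(\phi(x)=\mathbf y\mid W_Z(x)=g)>1/D\},$$
where $x$ is uniform. The list is taken to be empty if $W_Z$ never equals $g$.

Each list has at most $D$ elements. It is empty unless $\phi$ is supported in $Z$, because the letters outside $Z$ remain independent and uniform after conditioning on $W_Z$. We say that $\phi$ *explains $x$ on $Z$* if $\phi(x)\in\Lambda(Z,\phi,W_Z(x))$. Let $U_Z$ be the set of words that no form explains on $Z$.

**Lemma 3.** *With probability at least $1/2$, the following holds. Every homomorphism $\psi:\mathbb Z^d\to\Gamma$ with $|\Gamma|\le N$ that is injective on $K$ satisfies $\mathbb P(U_Z)<\eta$ for all windows $Z$.*

*Proof.* Fix $\psi$ and a window $Z$ with $\mathbb P(U_Z)\ge\eta$. Split the draws into $D^3$ consecutive batches of $m=D^{j-4}$ words. We show that, conditionally on the earlier batches, each batch destroys the injectivity of $\psi$ with probability at least $\eta/512$.

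Let $U$ be the set of words in $U_Z$ that clash with no word of the earlier batches. By (A.3),
$$\mathbb P(U)\ge\eta-D^{j-1}s^3D^{-j}\ge3\eta/4.$$
Put $\rho_g=\mathbb P(x\in U,\ W_Z(x)=g)$ and $\mu=1/(8m^2)$. Call $g$ *good* if
$$\rho_g\ge\frac\eta4\,\mathbb P(W_Z(x)=g)\qquad\text{and}\qquad\rho_g\ge\mu.$$
The other values of $g$ contribute at most $\eta/4+N\mu\le\eta/2$ to $\sum_g\rho_g$. So the good values contribute at least $\eta/4$.

For the analysis only, we label some words of the batch. A word $x\in U$ with $g=W_Z(x)$ good receives a label $(g,i)$, where $i$ is drawn independently and uniformly from $[\lfloor\rho_g/\mu\rfloor]$. Other words receive no label. Each label occurs with probability between $\mu$ and $2\mu$. Two given draws therefore share a label with probability between $\mu\eta/4$ and $2\mu$.

Given that they share the label $(g,i)$, the two words are independent and uniform on $U\cap\{W_Z=g\}$. Under this law, a form $\phi$ never takes a value in $\Lambda(Z,\phi,g)$, and it takes any other given value with probability at most $4/(\eta D)$. Hence the two words clash with probability at most $4s^3/(\eta D)=4/s\le1/2$.

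For a given pair of draws in the batch, consider the event that

- the two words share a label and do not clash;
- neither of them clashes with another word of the batch;
- no other pair in the batch shares a label.

Given the two words and their label, one of the last two conditions fails with probability at most
$$2ms^3D^{-j}+\binom m2\,2\mu\le\frac12.$$
The events attached to different pairs are disjoint. So one of them occurs with probability at least
$$\binom m2\cdot\frac{\mu\eta}4\cdot\frac12\cdot\frac12\ge\frac\eta{512}.$$

When this happens, both words $x$ and $x'$ are kept. They differ on $Z$, since otherwise a form with pattern $\mathbf 1_Z$ would make them clash. Thus $\mathbf k(\mathbf 1_Z,x)$ and $\mathbf k(\mathbf 1_Z,x')$ are distinct elements of $K$ with the same image under $\psi$.

It follows that $\psi$ is injective on $K$ with probability at most
$$(1-\eta/512)^{D^3}\le\exp(-s^{18}/512).$$
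Both injectivity and the sets $U_Z$ depend only on the kernel of $\psi$, which is a sublattice of index at most $N$. By the Hermite normal form, there are at most $(N+1)^{d^2}=\exp(O(s^{16}\log s))$ such sublattices. A union bound completes the proof. $\square$

**Fourth part (decoding).** Suppose that $|\Gamma|\le N$ and that $\mathbb P(U_Z)<\eta$ for all windows. We show that the graph is 3-colorable. Let $x$ be a uniform word. There are $O(s^2)$ windows, so $x$ is explained on all of them with probability $1-O(1/s)$. We exclude two further kinds of events.

*(E1) For an edge $e$, a form $\phi$ with support $Z''$ explains $x$ on $Z=e\times[r]$, the set $Z'=Z\setminus Z''$ is a window, and a form $\phi'$ explains $x$ on $Z'$.*

Fix $e$, $\phi$ and $\phi'$. We may assume that $Z''\subseteq Z$ and that $\phi'$ is supported in $Z'$. The event implies that, for some $g\in\Gamma$,
$$\phi(x)\in\Lambda(Z,\phi,g)\qquad\text{and}\qquad\phi'(x)\in\Lambda\big(Z',\phi',g-W_{Z''}(x)\big).$$
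For fixed $g$, the first condition depends only on the letters in $Z''$, and has probability at most $D^{1-j}$ by (A.3). Given those letters, the second also has probability at most $D^{1-j}$. So the event has probability at most $ND^{2-2j}=D^{-7}$.

*(E2) Two edges $e\neq e'$ share a vertex $u$. Forms $\phi$ and $\phi'$, specified by $(e,\chi,\sigma)$ and $(e',\chi',\sigma')$, explain $x$ on $e\times[r]$ and $e'\times[r]$ respectively. Each pattern has at most $j$ zeros in its window, and $\chi(u)\ne\chi'(u)$.*

Fix $\phi$ and $\phi'$, and condition on the letters outside $\{u\}\times[r]$. Then $W_{\{u\}\times[r]}(x)$ determines both $W_{e\times[r]}(x)$ and $W_{e'\times[r]}(x)$. The event therefore confines $(\phi(x),\phi'(x))$ to a fixed set of at most $ND^2$ points. Both patterns are non-zero on at least $r-2j=2j$ common positions of $u$. By (G2), each of these points has conditional probability at most $D^{-2j}$. So this event also has probability at most $D^{-7}$.

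There are at most $2s^8$ events of the two kinds. Hence some word $x$ is explained on every window and avoids all of them.

For each edge $e$, choose a form that explains this word on $e\times[r]$. As (E1) does not occur, its pattern has at most $j$ zeros in $e\times[r]$. Its support then meets both ends of $e$, so the form is attached to $e$ itself and provides an injective map $\chi_e:e\to[3]$. As (E2) does not occur, the maps $\chi_e$ agree at common vertices. Together they give a proper 3-coloring, with isolated vertices colored arbitrarily.

**Conclusion.** Apply Lemma 1 with the number $n$ of the second part. The set $K^+$ is hierarchical and has order at most $96/\varepsilon$. If the graph is 3-colorable, $K^+$ satisfies (a) for every outcome of the draws. Otherwise, Lemma 3, the fourth part and (A.4) show that, with probability at least $1/2$,
$$n_g(K^+)\ge n_g(K)>N\ge|K^+|^{2-\varepsilon}.$$

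A polynomial-time algorithm distinguishing (a) from (b) would thus place 3-colorability in coRP. Then NP $\subseteq$ coRP $\subseteq$ coNP, so that NP = coNP = coRP = RP, and hence NP = ZPP. $\square$

### A.4 Proof of Proposition 3

For i), put $c=2/(2w+1)$. Call a factor $i$ *heavy* if $k_i\ne0$ for more than $|K|^{1-c}$ elements of $K$. There are at most $w|K|^c$ heavy factors, and we number them first. Let $\Delta_i$ be the set of elements of $K-K$ whose last non-zero entry has index $i$.

If $i$ is not heavy, then $|\Delta_i|\le2|K|^{2-c}$. If $i$ is heavy, the elements of $\Delta_i$ are supported on heavy factors, so
$$|\Delta_i|\le(1+4\beta w|K|^c)^{2w}=O(|K|^{2-c}).$$
Take a prime $n=O(|K|^{2-c})$ larger than $2\beta$ and than every $|\Delta_i|$. Once $\omega_1,\dots,\omega_{i-1}$ are chosen, each element of $\Delta_i$ excludes exactly one residue for $\omega_i$. The components can therefore be chosen in turn.

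For ii), note that $K-K$ is solid. Let $\mathbf h\in K-K$ maximize $P=\prod_i(1+|h_i|)$. All differences of integer points of $\prod_i[0,|h_i|]$ lie in $K-K$, so a homomorphism that is injective on $K$ is injective on this box. Thus $n_g(K)\ge P$. Moreover $P\le|K|^2$, and the maximality of $P$ gives
$$|K-K|\le\sum_{\mathbf h'\in\mathbb Z^d\cap(-P,P)^d}\frac P{\prod_i(1+|h'_i|)}\le P(1+2\ln P)^d\le n_g(K)(1+4\ln|K|)^d.$$
Since $K$ is solid, $2\max_{\mathbf k\in K}\|\mathbf k\|_\infty<|K-K|$. Theorem 1 therefore applies to a prime in $(|K-K|,2|K-K|]$. $\square$
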